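\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\topmargin= - 8 true mm
\newcommand{\pr}{\mathbb{P}}
\newcommand{\exn}{\mathbb{E}\,}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\og}{\overline{g}}
\newcommand{\lest}{\le_{\rm st}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{On cluster size distributions and the extremal index for monotone Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Every distribution on $\mathbb{N}$ is known to be the limiting cluster size law for the
exceedances of some stationary sequence. We show that stationary stochastically monotone
Markov chains on the line are far more rigid. If the exceedance processes of such a chain
converge to a non-zero compound Poisson process, then the mean cluster size $\mu$ is
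finite and the extremal index is $1/\mu$. The cluster size is at least as dispersed as a
geometric variable with mean $\mu$, and its $k$th binomial moment is at most $\mu^k$
times the $k$th Catalan number. These constants are optimal. We also prove a
non-asymptotic form of the upper bound, which is a Hardy-type inequality requiring no
reversibility. As an application, a Harris ergodic monotone chain that has an extremal
index, and whose lower half-lines are small sets, is geometrically ergodic if and only if
the index is positive.
\end{abstract}

\bigskip

Consider a real-valued stationary sequence $\{X_k\}_{k\ge 0}$ with marginal law $\pi$,
and a non-decreasing sequence of levels $\{u_n\}$. The exceedances of $u_n$ form the
point process
\begin{equation}
N_n (I):= \#\{k\ge 0:\, k/n\in I, \ X_k > u_n\}, \qquad I\in \mathcal{B}(\R_+).
 \label{PP}
\end{equation}
Under mixing conditions, the only possible limits of $N_n$ are compound Poisson
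processes~\cite{HsHuLe,Ro}. Their compounding law $G=\{g_k\}_{k\ge 1}$ describes the size
$\zeta$ of a cluster of exceedances; we put $\mu:=\exn\zeta$ and
$\og_k:=\pr(\zeta\ge k)$. Following~\cite{Le}, the sequence is said to have
{\em extremal index\/} $\theta\in[0,1]$ if, for each $s>0$, there are levels $v_n$ with
\begin{equation}
n\pi(v_n,\infty)\to s, \qquad \pr\Bigl(\max_{k<n}X_k\le v_n\Bigr)\to e^{-\theta s}.
 \label{EI}
\end{equation}
In general these objects obey few rules. Borovkov and Novak~\cite{BoNo} showed that every
$G$, even one with $\mu=\infty$, occurs for a component of a two-dimensional Markov
chain, and Smith~\cite{Sm88} showed that the familiar relation $\theta=1/\mu$ can fail.

Many models used in applications are Markov chains on a Borel set $S\subset\R$ that are
(stochastically) {\em monotone\/}~\cite{Da}: for every $u$, the probability
$\pr_x(X_1>u)$ is non-decreasing in the initial state $x\in S$. Examples are waiting
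times in single server queues, branching processes with immigration, and recursions
$X_{k+1}=a_{k+1}X_k+b_{k+1}$ with i.i.d.\ pairs $(a_k,b_k)$ and $a_k\ge0$. The existing
theory~\cite{Sm92,Pe,ReZe} computes $G$ for a given chain, assuming that its transition
kernel has a scaling limit at high levels and that late returns to those levels are
negligible. Our question goes in the other direction: {\em What does monotonicity alone
imply about the cluster size law and the extremal index?} We assume no mixing,
irreducibility or regularity of the kernel, except in Theorem~3(ii) and Remark~1.

Write $\lest$ for the usual stochastic order, let $C_k:=\frac1{k+1}\binom{2k}{k}$ be the
Catalan numbers and, for $\mu\ge1$, put
\[
\kappa(\mu):=\frac{1+\sqrt{1-1/\mu}}2\le 1-\frac1{4\mu}.
\]
This is the larger root of the equation $4\mu\kappa(1-\kappa)=1$.

\begin{theorem}
Let $\{X_k\}$ be a stationary monotone Markov chain on the line. Suppose that, as
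$n\to\infty$, the processes~\eqref{PP} converge in distribution to a compound Poisson
process with rate $\lambda\in(0,\infty)$ and compounding law $G$ on $\mathbb{N}$.

{\rm (i)} The mean $\mu$ is finite, and the chain has extremal index $1/\mu$.

{\rm (ii)} If $\zeta,\zeta'\sim G$ are independent and $\pr(\tau=k)=\og_k/\mu$, $k\ge1$,
then
\begin{equation}
\zeta\ \lest\ \tau\ \lest\ \zeta+\zeta'-1.
 \label{SW}
\end{equation}

{\rm (iii)} One has $\mu(\mu-1)\le {\rm Var}\,\zeta\le 3\mu(\mu-1)$ and, for all $k\ge1$,
\begin{equation}
\exn(\zeta-k)^+\ge \mu(1-1/\mu)^k,
 \label{LB}
\end{equation}
\begin{equation}
\exn\binom{\zeta}{k}\le C_k\mu^k,\qquad \exn\kappa(\mu)^{-\zeta}\le 2,\qquad
 \pr(\zeta\ge k)\le 2\Bigl(1-\frac1{4\mu}\Bigr)^k.
 \label{UB}
\end{equation}

{\rm (iv)} Within this class of chains, the lower bounds in {\rm (iii)} are attained for
every $\mu\ge1$, and none of the constants $3$, $C_k$ and $4$ in the upper bounds can be
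decreased.
\end{theorem}

Inequality~\eqref{LB} says that $G$ dominates, in the convex order, the geometric law
with the same mean. So clusters of a monotone chain cannot be heavy-tailed, and they
cannot be bounded unless $\zeta\equiv1$.

\medskip

{\em Proof.} The idea is that, since $N_n$ converges along all $n$, the clusters above
all high levels have nearly the same law. By monotonicity, a path started just below a
level yields fewer further exceedances than a typical cluster at that level. On the
other hand, $\tau$ is the rank of an exceedance in its cluster, and the rank is found by
counting the higher values in the past and in the future.

We begin with conventions to be used throughout the paper. An {\em upper set\/} is a set
$A\subset S$ that contains, with each of its points, all larger points of $S$. Any two
upper sets are nested. Let $\xi_A:=\#\{k\ge0:X_k\in A\}$. Applying the quantile functions
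of the transition laws to common uniform variables, one can couple the chains started at
$x\le y$ so that they stay ordered. With the strong Markov property, this gives:

\smallskip
(M) {\em if $x\le y$ for all $y\in A$ then, given $\xi_A>0$, the path from the first
visit to $A$ onwards is stochastically larger than the path started at $x$.}
\smallskip

\noindent For an upper set $A$, the function
$w_A(x):=\pr_x(X_j\notin A\mbox{ for all }j\ge1)$ is non-increasing. Suppose that
$\xi_A<\infty$ a.s., and let $\sigma$ be the time of the last visit to $A$. If $Z_i\ge0$
is a function of $X_0,\dots,X_i$, then the Markov property gives
\begin{equation}
\exn\sum_i \ind\{X_i\in A\}\,w_A(X_i)Z_i=\exn(Z_\sigma;\,\xi_A>0).
 \label{LE}
\end{equation}
The {\em $\eps$-killed chain\/} is sent to the absorbing state $-\infty$ at an
independent time $L$ with $\pr(L>k)=(1-\eps)^k$, $k\ge0$. It is again monotone. If the
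original chain is stationary, then for the killed one $\exn\xi_A=\pi(A)/\eps$,
$A\subset S$.

Now put $A_t:=(u_{\lceil n/t\rceil},\infty)$ for $t\in(0,1]$ and $A_0:=\emptyset$, and
let $\xi_t:=\xi_{A_t}$ refer to the $(a/n)$-killed chain. For fixed $a$ and $n\to\infty$,
the variable $\xi_t$ converges in distribution to the mass that the limiting process
gives to $[0,tE/a]$, where $E$ is an independent standard exponential variable. The
number of clusters in this interval is at least $j$ with probability
$(\lambda t/(a+\lambda t))^j$. Hence
$\lim_n a\pr(\xi_t\ge k)=\lambda t\og_k+O(1/a)$ as $a\to\infty$. By a diagonal argument,
we can let $a=a_n\to\infty$ so slowly that the finite measure $\Q:=a_n\pr$ satisfies
\begin{equation}
\Q(\xi_t\ge k)\to\lambda t\og_k \qquad\mbox{for all $k\ge1$ and rational $t\in(0,1]$.}
 \label{CL}
\end{equation}
We write $\Q$ for the integral as well. In the proofs of (i) and (ii), $\pr_x$ refers to
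this killed chain. Its occupation measure under $\Q$ is $m:=n\pi$.

\smallskip
(i) Fix a rational $t\in(0,1)$, and then a $k$ with $\og_k<t/2$. By (M) and~\eqref{CL},
for large $n$,
\[
\sup_{x\notin A_t}\pr_x(\xi_1\ge k)\le\frac{\Q(\xi_1\ge k)}{\Q(\xi_t\ge1)}\le\frac12 .
\]
Applying the strong Markov property at the visits to $A_1\setminus A_t$ with numbers
$1,k+1,2k+1,\dots$, we get
\begin{equation}
\Q(\xi_1-\xi_t>jk)\le 2^{-j}\,\Q(\xi_1\ge1),\qquad j\ge0.
 \label{ST}
\end{equation}
For $t=1/2$ this shows that $n\pi(u_n,u_{2n}]\le K$ for a constant $K$ and all large $n$.
Also $\pi(u_n,\infty)\le\Q(\xi_1\ge1)/a_n\to0$. Summing over $n,2n,4n,\dots$ therefore
gives $n\pi(u_n,\infty)\le2K$, and so $\Q\xi_t\le2Kt$ for all $t\in(0,1]$ and large $n$.
By Fatou's lemma, $\lambda\mu\le2K<\infty$.

Next, $(\xi_1-l)^+\le\xi_t+(\xi_1-\xi_t-l)^+$. Using~\eqref{ST} and letting $t\to0$, we
see that $\limsup_n\Q(\xi_1-l)^+\to0$ as $l\to\infty$. Thus~\eqref{CL} can be summed
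over~$k$:
\begin{equation}
\Q(\xi_1-k+1)^+\to\lambda\sum_{j\ge k}\og_j=\lambda\mu\,\pr(\tau\ge k),\qquad k\ge1.
 \label{UI}
\end{equation}
For $k=1$ this reads $n\pi(u_n,\infty)\to\lambda\mu$. Consequently,
\begin{equation}
m(A_t)\to\lambda\mu t,
 \label{MA}
\end{equation}
and the levels $v_n:=u_{\lceil n\lambda\mu/s\rceil}$ satisfy~\eqref{EI} with
$\theta=1/\mu$.

\smallskip
(ii) Fix $k\ge1$ and an integer $J\ge2$. Let $e$ be the distribution under $\Q$ of the
position at the first visit to $A_1$. Every upper set $A\subset A_1$ lies between
$A_{(j-1)/J}$ and $A_{j/J}$ for some $j\le J$. By~\eqref{CL} and~\eqref{MA}, uniformly in
such $A$,
\[
e(A)\le\Q(\xi_{j/J}\ge1)\le m(A)/\mu+\lambda/J+o(1).
\]
The function $f(x):=\pr_x(\xi_1\ge k)$ is non-decreasing. Applying the last bound to the
sets $\{x\in A_1:f(x)>v\}$ and integrating over $v\in(0,1)$, we find that
\[
\Q(\xi_1\ge k)=\int f\,de\le\frac1\mu\int_{A_1}f\,dm+\frac\lambda J+o(1).
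\]
The integral on the right counts the visits to $A_1$ that are followed by at least $k-1$
others, so it equals $\Q(\xi_1-k+1)^+$. As $J$ is arbitrary, \eqref{UI} yields
$\og_k\le\pr(\tau\ge k)$. This is the first inequality in~\eqref{SW}.

The second one needs more care, because the time-reversed chain need not be monotone.
Consider the strips $\Delta_j:=A_{j/J}\setminus A_{(j-1)/J}$, $2\le j\le J$, and their
union $\Delta=A_1\setminus A_{1/J}$. If $X_i\in\Delta_j$, let $\alpha_i$ be the number of
visits to $A_{j/J}$ before time $i$, and $\beta_i$ the number of visits to $A_{(j-1)/J}$
after time $i$. At the successive visits to $\Delta_j$, the sum $1+\alpha_i+\beta_i$
takes the values $\xi_{(j-1)/J}+1,\dots,\xi_{j/J}$. So, with $p:=\pr(\tau\le k)$, the
measure
\[
\ell(\cdot):=\Q\sum_i\ind\{X_i\in\cdot\,,\ 1+\alpha_i+\beta_i\le k\}
\]
on $\Delta$ satisfies
\[
\ell(\Delta_j)=\Q\bigl(\xi_{j/J}\wedge k-\xi_{(j-1)/J}\wedge k\bigr)\to\lambda\mu p/J,
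\qquad\mbox{while}\quad m(\Delta_j)\to\lambda\mu/J.
\]
We estimate the $\ell$-integral of $w:=w_{A_1}$ in two ways. Since $w$ is monotone, its
oscillations over the strips add up to at most one. Moreover,
$\int_{A_1}w\,dm=\Q(\xi_1\ge1)\to\lambda$ by~\eqref{LE}. Hence
\begin{equation}
\int_\Delta w\,d\ell\le p\sum_{j=2}^J m(\Delta_j)\sup_{\Delta_j}w+o(1)
 \le\lambda p+\frac{\lambda\mu}J+o(1).
 \label{W1}
\end{equation}
For a lower bound, put $H(l):=\pr(\zeta'-1\le l)$, $l\in\mathbb{Z}$. By (M) applied to
$A_{(j-1)/J}$, and by~\eqref{CL}, one has $\pr_x(\beta_0\le l)\ge H(l)-o(1)$ uniformly in
$x\in\Delta_j$, $2\le j\le J$ and $l<k$. Let $\alpha_i'\ge\alpha_i$ be the number of
visits to $A_1$ before time $i$. The Markov property at time $i$ and then~\eqref{LE} give
\begin{align*}
\int_\Delta w\,d\ell
 &\ge\Q\sum_i\ind\{X_i\in A_1\}\,w(X_i)H(k-1-\alpha_i')-m(A_{1/J})-o(1)\\
 &=\Q\bigl(H(k-\xi_1);\,\xi_1\ge1\bigr)-m(A_{1/J})-o(1)\\
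 &\to\lambda\pr(\zeta+\zeta'-1\le k)-\lambda\mu/J.
\end{align*}
Comparing this with~\eqref{W1} and letting $J\to\infty$, we obtain
$\pr(\zeta+\zeta'-1\le k)\le p$, as required.

\smallskip
(iii) Since $\exn\tau=(\exn\zeta^2+\mu)/(2\mu)$, taking means in~\eqref{SW} gives the
bounds on the variance. By the first inequality in~\eqref{SW},
\[
\pr(\tau>k)=\pr(\tau\ge k)-\og_k/\mu\ge(1-1/\mu)\pr(\tau\ge k).
\]
As $\exn(\zeta-k)^+=\mu\pr(\tau>k)$, induction gives~\eqref{LB}. By the second
inequality, for every non-decreasing $h\ge0$,
\[
\exn\sum_{j=0}^{\zeta-1}h(j)=\mu\,\exn h(\tau-1)
 \le\mu\,\exn h\bigl((\zeta-1)+(\zeta'-1)\bigr).
\]
We make two choices of $h$. For $h(j)=\binom jk$, the sum on the left is
$\binom{\zeta}{k+1}$, and the right-hand side is expanded by Vandermonde's identity. For
$h(j)=z^{j\wedge l}$, with $z>1$ and $l\in\mathbb{N}$, the sum is at least
$(z^{\zeta\wedge(l+1)}-1)/(z-1)$, and $h(i+j)\le h(i)h(j)$. In terms of
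$M_k:=\exn\binom\zeta k$ and $y(z):=\exn z^{\zeta\wedge(l+1)}$, we get
\begin{equation}
M_{k+1}\le\mu\sum_{j=0}^kM_jM_{k-j},\qquad y(z)-1\le\frac{\mu(z-1)}{z^2}\,y(z)^2 .
 \label{RE}
\end{equation}
Since $M_0=1$, the first relation and the Catalan recursion give $M_k\le C_k\mu^k$. For
$1\le z<1/\kappa(\mu)$ one has $\mu(z-1)/z^2<1/4$, so the second relation excludes the
value $y(z)=2$. As $y$ is continuous and $y(1)=1$, it follows that $y<2$ on that
interval. Letting $z\uparrow1/\kappa(\mu)$ and $l\to\infty$ gives the second bound
in~\eqref{UB}, and Markov's inequality gives the third.

\smallskip
(iv) We use the following case of Theorem~3.3 in~\cite{Ro}. Let a stationary regenerative
sequence have i.i.d.\ cycles with aperiodic lengths of finite mean $\nu$, and let
$u_n\to\infty$. If the number $\xi$ of exceedances of $u_n$ in a cycle satisfies
$n\pr(\xi>0)/\nu\to\lambda$ and $\pr(\xi=k\,|\,\xi>0)\to g_k$ for all $k\ge1$, then $N_n$
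converges to the compound Poisson process with rate $\lambda$ and compounding law~$G$.

First let the chain stay put with probability $1-1/\mu$, and otherwise take a fresh
standard exponential value. This chain is monotone, and with $u_n=\ln n$ it has a
geometric $G$ with mean $\mu$. The lower bounds in (iii) are then equalities.

For the upper bounds, take the stationary waiting times in an $M/M/1$ queue,
\[
X_{k+1}=(X_k+U_{k+1}-W_{k+1})^+ .
\]
Here the $U_k$ and $W_k$ are independent exponential variables with rates $1$ and $r<1$,
respectively. For $u\ge0$, both $\pi(u,\infty)$ and the probability that the free random
walk with steps $U_k-W_k$ ever rises by more than $u$ are equal to $re^{-(1-r)u}$.

When the free walk crosses a level, the overshoot is independent of the past and
exponential, with rate $1$ upwards and rate $r$ downwards. After a downcrossing it thus
comes back with probability $\int_0^\infty re^{-rv}\,re^{-(1-r)v}dv=r^2$. So the total
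time $\zeta$ that it spends above the level, given an upcrossing, is a geometric sum of
independent copies of
\[
R:=\min\{k\ge1:\ U_0+\dots+U_k\le W_1+\dots+W_k\}.
\]
Observe that $R+1$ is the number of customers served in a busy period started by two
customers. Hence $\exn z^R=\varphi^2/z$, where
\[
\varphi=\frac{1+r-\sqrt{(1+r)^2-4rz}}{2r}
\]
is the generating function of the number served in an ordinary busy period. It solves
$z=\varphi(1+r-r\varphi)$, that is, $z-1=(\varphi-1)(1-r\varphi)$. Therefore
\[
\exn z^\zeta=\frac{(1-r^2)\varphi^2/z}{1-r^2\varphi^2/z}=\frac{(1-r)\varphi}{1-r\varphi},
\]
and $Y:=1+r(\exn z^\zeta-1)=(1-r)/(1-r\varphi)$ satisfies
\[
Y=1+\frac{r(z-1)}{(1-r)^2}\,Y^2 .
\]
This is the equation for the Catalan generating function. Expanding at $z=1$, we get
\begin{equation}
\mu=(1-r)^{-2},\qquad \exn\binom\zeta k=r^{k-1}C_k\mu^k,\quad k\ge1 .
 \label{MM}
\end{equation}
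The radius of convergence of $\varphi^2/z$ is $(1+r)^2/(4r)$, so that
\begin{equation}
\limsup_{k\to\infty}\pr(\zeta\ge k)^{1/k}\ge\limsup_{k\to\infty}\pr(R\ge k)^{1/k}
 =1-\frac1{(1+r)^2\mu}.
 \label{MR}
\end{equation}

It remains to check that $\zeta$ is the limiting cluster size for the queue, which
regenerates at $0$. Given that a cycle exceeds $u$, its number of exceedances is at most
the count $\zeta$ for the free walk. The two are equal unless the walk climbs from
$(-\infty,0]$ to above $u$, which has probability at most $re^{-(1-r)u}$. So the
conditional law and mean converge to those of $\zeta$. The unconditional mean is
$\nu\pi(u,\infty)$, and so the quoted theorem applies with $u_n=(\ln n)/(1-r)$ and
$\lambda=r/\mu$. Letting $r\uparrow1$ in~\eqref{MM} and~\eqref{MR} proves (iv).
\hfill$\square$

\medskip

The upper bounds~\eqref{UB} do not really need stationarity, a passage to the limit, or a
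common cluster law at all levels. A bound on the mean cluster sizes is enough.

\begin{theorem}
Let $\{X_k\}$ be a monotone Markov chain on a Borel subset of $[-\infty,\infty)$, with
any initial law, and let $D$ be an upper set with $\pr(\xi_D>0)>0$. Suppose that, for a
constant $\mu<\infty$,
\begin{equation}
\exn\xi_A\le\mu\,\pr(\xi_A>0)\qquad\mbox{for all upper sets }A\subset D.
 \label{HC}
\end{equation}
Then~\eqref{UB} holds for a variable $\zeta$ distributed as $\xi_D$ given $\xi_D>0$.
\end{theorem}

{\em Proof.} The occupation measure $m(\cdot):=\exn\sum_i\ind\{X_i\in\cdot\}$ is finite
on $D$. For $X_i\in D$, we now put
\[
\alpha_i:=\#\{j<i:\,X_j\ge X_i\},\qquad \beta_i:=\#\{j>i:\,X_j>X_i\}.
\]
As $i$ runs over the visits to an upper set $A\subset D$, the sum $\alpha_i+\beta_i$
takes each of the values $0,1,\dots,\xi_A-1$ once. For a non-decreasing function $f\ge0$
on $\{0,1,\dots\}$, let
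\[
c(f):=\sup_A\exn\bigl(f(\xi_A-1)\,\big|\,\xi_A>0\bigr),
\]
the supremum being over the upper sets $A\subset D$ with $m(A)>0$. We claim that, for any
two such functions $f,\tilde f$ with $c(f),c(\tilde f)<\infty$ and any upper set
$A\subset D$,
\begin{equation}
\exn\sum_i\ind\{X_i\in A\}f(\alpha_i)\tilde f(\beta_i)\le c(f)\,c(\tilde f)\,m(A).
 \label{KEY}
\end{equation}

For $m$-almost all $x\in D$ one has $m[x,\infty)>0$, and then (M) applied to the set
$[x,\infty)$ gives $\mathbb{E}_x\tilde f(\beta_0)\le c(\tilde f)$. By the Markov
property, it thus suffices to show that
\[
\ell(A):=\exn\sum_i\ind\{X_i\in A\}f(\alpha_i)\le c(f)\,m(A).
\]
By monotone convergence we may assume $f$ bounded, so that $\ell$ is at most a constant
multiple of $m$. Since (M) says nothing about the past, we use an argument in the spirit
of F.~Riesz's rising sun lemma.

Fix $c'>c(f)$, and consider the finite signed measure $\eta:=\ell-c'm$ on $D$. It attains
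its supremum over the upper subsets of $D$: a maximizing sequence has a monotone
subsequence, whose limit is again an upper set. Let $A$ be a maximizer, and suppose that
$\eta(A)>0$. Then $m(A)>0$. For each $v$, the set $\{x\in A:w_A(x)\le v\}$ is an upper
set, so maximality implies that $\eta\{x\in A:w_A(x)>v\}\ge0$. Integrating over
$v\in(0,1)$ gives $\int_Aw_A\,d\eta\ge0$. On the other hand, $\alpha_\sigma\le\xi_A-1$,
and so by~\eqref{LE}
\[
\int_Aw_A\,d\eta=\exn\bigl(f(\alpha_\sigma)-c';\,\xi_A>0\bigr)
 \le(c(f)-c')\,\pr(\xi_A>0)<0.
\]
This contradiction shows that $\ell\le c'm$ on upper sets, and~\eqref{KEY} follows.

Now redefine
\[
M_k:=\sup_A\exn\Bigl(\binom{\xi_A}k\,\Big|\,\xi_A>0\Bigr),\qquad
y(z):=\sup_A\exn\bigl(z^{\xi_A\wedge(l+1)}\,\big|\,\xi_A>0\bigr),
\]
with the same range of $A$ as before. In the identity
\[
\sum_{j=0}^{\xi_A-1}h(j)=\sum_i\ind\{X_i\in A\}\,h(\alpha_i+\beta_i),
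\]
make the two choices of $h$ from the proof of Theorem~1(iii). Then~\eqref{KEY} and the
bound $m(A)\le\mu\pr(\xi_A>0)$ yield~\eqref{RE}, the finiteness of the $M_k$ following by
induction. The function $y$ is continuous, being a supremum of polynomials with uniformly
bounded degrees and coefficients. So~\eqref{UB} follows from~\eqref{RE} exactly as
before. \hfill$\square$

\medskip

Theorem~2 lets us work from the extremal index alone, and relate it to the stability of
the chain. Such a link was studied by Roberts, Rosenthal, Segers and Sousa~\cite{RRSS},
who derived the positivity of the index from a geometric drift condition under additional
assumptions. For monotone chains the link goes both ways, with optimal constants.

Let $x^*\le\infty$ be the right endpoint of $\pi$, and put
\[
\rho(b):=\limsup_{k\to\infty}\pr(X_0>b,\dots,X_k>b)^{1/k},\qquad
\rho:=\lim_{b\uparrow x^*}\rho(b).
\]
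The limit exists because $\rho(b)$ is non-increasing. A Harris ergodic (i.e.\ aperiodic
and positive Harris recurrent) chain is called {\em geometrically ergodic\/} if, for some
$q<1$ and $\pi$-almost all $x$, the total variation distance between
$\pr_x(X_k\in\cdot)$ and $\pi$ is $O(q^k)$.

\begin{theorem}
Let a stationary monotone Markov chain on the line have extremal index $\theta\in[0,1]$.

{\rm (i)} One has
\[
\theta/4\le1-\rho\le\theta,
\]
and neither of the factors $1/4$ and $1$ can be improved.

{\rm (ii)} Suppose that the chain is Harris ergodic and that the sets
$S\cap(-\infty,b]$, $b<x^*$, are small. Then it is geometrically ergodic if and only if
$\theta>0$.

{\rm (iii)} Suppose that $\theta>0$ and $n\pi(u_n,\infty)\to s_0\in(0,\infty)$. Then the
processes~\eqref{PP} are tight, and each of their limit points is compound Poisson with
rate $\theta s_0$. Its compounding law has mean $\mu=1/\theta$ and satisfies~\eqref{UB}.
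\end{theorem}

By monotonicity, the smallness condition in (ii) holds for any Harris ergodic chain with
a least state of positive $\pi$-measure.

\medskip

{\em Proof.} By~\eqref{EI}, $\pi$ has no atom at $x^*$. Let $p_n(A)$ be the probability
that the stationary chain visits $A$ at one of the times $0,\dots,n-1$. For upper sets
$A$ and $A'$, which are nested, $|p_n(A)-p_n(A')|\le n|\pi(A)-\pi(A')|$.
Hence~\eqref{EI} implies that, for each $s>0$,
\begin{equation}
p_n(A)\to1-e^{-\theta s},\qquad\mbox{where } n=\lceil s/\pi(A)\rceil,
 \label{PN}
\end{equation}
as $\pi(A)\to0$ through upper sets of positive measure.

We first show that, when $\theta>0$, the following holds:

\smallskip
(K) {\em for every $\mu'>1/\theta$ there is a $\delta>0$ such that, if $\eps\in(0,1)$ and
$D\subset S$ is an upper set with $\pi(D)\le\delta\eps$, then the $\eps$-killed
stationary chain satisfies~\eqref{HC} with the constant $\mu'$.}
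\smallskip

\noindent Cut the time axis into blocks, starting one at $0$ and, independently with
probability $\eps$, one at each $k\ge1$. Given that a block starts at $k$, the path
within it is a copy of the killed chain. So $p_n(A)\le(1+n\eps)\pr(\xi_A>0)$. Choose $s$
with $s/(1-e^{-\theta s})<\mu'$. For an upper set $A\subset D$ with $\pi(A)>0$, and $n$
as in~\eqref{PN},
\[
\frac{\exn\xi_A}{\pr(\xi_A>0)}\le\frac{n\pi(A)+\pi(A)/\eps}{p_n(A)}
 \le\frac{s+2\delta}{p_n(A)} .
\]
By~\eqref{PN}, this is less than $\mu'$ if $\delta$ is small, which proves (K).

\smallskip
(i) In the first inequality we may assume that $\theta>0$. Fix $\eps$ and
$\mu'>1/\theta$, and let $D=(b,\infty)$ with $b$ close to $x^*$. By (K) and Theorem~2,
\[
(1-\eps)^k\,\pr(X_0>b,\dots,X_k>b)\le\pr(\xi_D>k)\le2\Bigl(1-\frac1{4\mu'}\Bigr)^k.
\]
Thus $(1-\eps)\rho\le1-1/(4\mu')$, and so $\rho\le1-\theta/4$.

For the second inequality, it suffices to show that $1-q\le\theta$ whenever $b<x^*$ and
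$\rho(b)<q<1$. Let $\Q$ now be the finite measure describing a run above $b$: the chain
starts from the restriction of $\pr(X_0\le b,\,X_1\in\cdot)$ to $(b,\infty)$ and is
killed on entering $(-\infty,b]$. Since $\rho(b)<1$, all runs are finite, and by
stationarity the occupation measure under $\Q$ is $\pi$ restricted to $(b,\infty)$.
By~\eqref{LE}, for an upper set $A\subset(b,\infty)$,
\[
\gamma(A):=\Q(\xi_A>0)
 =\pr\bigl(X_0\in A,\mbox{ and after time $0$ the chain enters $(-\infty,b]$
 before $A$}\bigr).
\]

For $0\le i<n$, consider the event that $X_i\in A$, that the chain then enters
$(-\infty,b]$ before returning to $A$, and that it avoids $A$ during the next $n-1$
steps. These events are disjoint. By monotonicity, the chain started at $x\le b$ visits
$A$ before time $n$ with probability at most $p_n(A)/\pi(b,\infty)$. Therefore
\[
p_n(A)\ge n\gamma(A)\Bigl(1-\frac{p_n(A)}{\pi(b,\infty)}\Bigr).
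\]
Using~\eqref{PN} and then letting $s\to0$, we obtain
\begin{equation}
\limsup_{\pi(A)\to0}\gamma(A)/\pi(A)\le\theta .
 \label{CA}
\end{equation}

The function $V(x):=\sum_{k\ge0}q^{-k}\pr_x(X_0>b,\dots,X_k>b)$ is non-decreasing and
$\pi$-integrable. For $x>b$ it satisfies $V(x)\ge1$ and $\mathbb{E}_xV(X_1)\le qV(x)$.
Hence the expected sum of the values of $V$ along a run started at $x$ is at most
$V(x)/(1-q)$. Let $f:=V\ind_{(u,\infty)}$ with $b<u<x^*$. Applying this bound at the
first visit to $(u,\infty)$, and then~\eqref{CA}, we get
\begin{align*}
(1-q)\int f\,d\pi&=(1-q)\,\Q\sum_if(X_i)\le\Q\max_if(X_i)\\
 &=\int_0^\infty\gamma(\{f>v\})\,dv\le(\theta+o(1))\int f\,d\pi
\end{align*}
as $u\uparrow x^*$. Since $0<\int f\,d\pi<\infty$, we conclude that $1-q\le\theta$.

For the first example in the proof of Theorem~1(iv), one has
$\rho(b)=1-\theta+\theta\pi(b,\infty)$, so that $1-\rho=\theta$. For the queue, a run
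above $b\ge0$ has the law of $R$, and~\eqref{MR} gives $1-\rho\le\theta/(1+r)^2$. So both
factors are optimal.

\smallskip
(ii) Let $T_C:=\min\{k\ge1:X_k\in C\}$. We use two facts about Harris ergodic chains (see
Chapter~15 in~\cite{MeTw}). The chain is geometrically ergodic if
$\sup_{x\in C}\mathbb{E}_xz^{T_C}<\infty$ for some $z>1$ and some small set $C$ with
$\pi(C)>0$. Conversely, if it is geometrically ergodic then, for every $C$ with
$\pi(C)>0$, the time $T_C$ has a finite exponential moment under the stationary law.

If $\theta>0$ then, by (i), we can choose $b<x^*$ such that $\rho(b)<1$ and the set
$C:=S\cap(-\infty,b]$ has positive measure. For some $z>1$, the non-decreasing function
$x\mapsto\mathbb{E}_xz^{T_C}$ is then $\pi$-integrable. So it is finite at some $x>b$,
hence bounded on $C$, and the first fact applies. In the other direction, the second fact
gives $\rho<1$, and then $\theta>0$ by (i).

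\smallskip
(iii) The mean measures of $N_n$ are bounded on compact sets, which gives tightness.
Every limit point $N$ is stationary and so has no fixed atoms. To see that its increments
are independent, take $z\in(0,1)$ and any integers $l_n\ge1$, and put
\[
h_n(x):=\mathbb{E}_xz^{\#\{k<l_n:\,X_k>u_n\}}.
\]
These functions are non-increasing, and
$\int|\mathbb{E}_xh_n(X_1)-h_n(x)|\,\pi(dx)\le2\pi(u_n,\infty)\to0$. By Helly's theorem,
every subsequence of them has a further subsequence converging pointwise to a
non-increasing $h$. It satisfies $\mathbb{E}_xh(X_1)=h(x)$ for $\pi$-almost all $x$, and
so $\exn(h(X_1)-h(X_0))^2=0$.

If $h$ were not $\pi$-a.s.\ constant, there would be an upper set $A=\{h<v\}$ with
$0<\pi(A)<1$ that the stationary chain never enters from outside. Then~\eqref{EI} would
give $e^{-\theta s}\ge1-\pi(A)$ for all $s$, which is impossible. Hence
$h_n-\int h_n\,d\pi\to0$ in $L^1(\pi)$. By the Markov property, $N_n[t,t')$ is therefore
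asymptotically independent of the restriction of $N_n$ to $[0,t)$. So $N$ is compound
Poisson, and its rate is $\theta s_0$ by~\eqref{EI}.

As for~\eqref{CL}, we can choose $a_n\to\infty$ so that, along the subsequence defining
$N$, the $(a_n/n)$-killed chain and $D=(u_n,\infty)$ satisfy
$a_n\pr(\xi_D\ge k)\to\theta s_0\og_k$ for all $k\ge1$. The law of $\xi_D$ given
$\xi_D>0$ then converges to $G$, and its mean $n\pi(D)/(a_n\pr(\xi_D>0))$ converges to
$1/\theta$. Since $n\pi(D)/a_n\to0$, property (K) shows that Theorem~2 applies with any
$\mu'>1/\theta$ once $n$ is large. This gives uniform integrability, whence
$\mu=1/\theta$. The bounds~\eqref{UB} follow by Fatou's lemma, on letting
$\mu'\downarrow\mu$. \hfill$\square$

\medskip\noindent{\bf Remark~1} Theorem~2 gives an explicit rate of convergence to
equilibrium. Let a monotone chain have a least state $0$ that is positive recurrent, with
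the corresponding stationary law $\pi\ne\delta_0$. Put
\[
B:=\sup_A\frac{\pi(A)}{\pi\{0\}\,\pr_0(\mbox{$A$ is visited before the return to $0$})},
\]
the supremum being over the upper sets $A\not\ni0$ with $\pi(A)>0$, and suppose that
$B<\infty$. An excursion from $0$, started after its first step and absorbed at $0$, is a
monotone chain with $\exn\xi_A=\pi(A)/\pi\{0\}$. So it satisfies~\eqref{HC} with
$D=S\setminus\{0\}$ and $\mu=B$. As in~\cite{LuTw}, ordered copies of the chain merge
once the upper one hits $0$. Hence
\[
\sup_C|\pr_0(X_k\in C)-\pi(C)|\le\pi\{0\}\,\exn(\xi_D-k)^+
 \le8B\Bigl(1-\frac1{4B}\Bigr)^k .
\]
For a birth-and-death chain with transition probabilities $p_{ij}$, one has
\[
B=\sup_{j\ge1}\ \pi[j,\infty)\sum_{i<j}\frac1{\pi\{i\}p_{i,i+1}} .
\]
This is Muckenhoupt's constant in the weighted Hardy inequality~\cite{Mu}, and $1/(4B)$
is the classical lower bound on the spectral gap, see~\cite{Mi,Ch}. A related criterion
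for processes that are skip-free upwards is given in~\cite{MaZh}. Theorem~2 retains the
constant $4$ for monotone chains that are not reversible and have arbitrary jumps in both
directions.

\medskip\noindent{\bf Remark~2} Several ingredients of the proofs have earlier
counterparts. Splitting a path at a visit and counting the higher values on either side
is a device from the fluctuation theory of random walks~\cite{SA}. The relations between
a typical cluster and a cluster seen from one of its points are studied in~\cite{JaSe},
and extremal indices of queues such as our example were computed in~\cite{HoMe}.
Theorem~2 resembles Khas'minskii's lemma~\cite{Kh}, which also turns a bound on mean
occupation times into exponential moments. That lemma needs
$\sup_x\mathbb{E}_x\xi_D<\infty$, which already fails for the excursions of the $M/M/1$
queue.

\medskip\noindent{\bf Remark~3} Positive dependence cannot replace the monotone Markov
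structure. For i.i.d.\ exponential $Y_k$, the associated sequence $\max(Y_k,Y_{k+1})$ has
$\zeta\equiv2$, contrary to~\eqref{LB}. Note also that Theorem~1 gives necessary
conditions only. We do not claim that every law satisfying~\eqref{SW} comes from a
monotone chain. The constants in the upper bounds are optimal over the whole class, being
approached as $\mu\to\infty$; we have not determined the best upper bounds for a
fixed~$\mu$.

\end{document}
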